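# The Sinkhorn Iterations Determine the Source Sample: A Sharp Threshold for Two-Sample Schrödinger Bridge Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn bridge estimates a Schrödinger bridge from $m$ source points and $n$ target points in $\mathbb R^d$. Maeda, Yao and Nitanda (2025) bounded its error after any number of Sinkhorn iterations. Its drift displays the target sample, but no source point appears in the formula. We ask whether the source sample can be recovered from the drift nonetheless, and we find a sharp threshold. Suppose that the drift is saved at $\kappa$ different iterations, that $n\ge d+2$, and that the source lies on a known semialgebraic manifold of dimension $d_\mu$, for instance $\mathbb R^d$. Almost surely, the saved drifts determine the whole source sample if $\kappa(n-1)>md_\mu$, and none of its points if $\kappa(n-1)<md_\mu$. This holds for every regularization strength and every choice of iterations. Infinitely many saved drifts determine even a continuous source distribution from only $d+1$ target points. Finally, perturbations below the statistical error can hide individual source points in fixed dimension, but in general not in high dimension.

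## 1 Introduction

Schrödinger bridges are used in generative modeling and trajectory inference to interpolate between two populations that are observed separately. The bridge from a source $\mu$ to a target $\nu$ is the path measure with these marginals that is closest to Brownian motion in relative entropy (Léonard, 2014).

Its endpoint coupling solves an entropic optimal transport (EOT) problem, which the Sinkhorn algorithm computes (Cuturi, 2013). Pooladian and Niles-Weed (2025) turned the resulting potential into a drift and called the estimator the *Sinkhorn bridge*. Maeda et al. (2025) analyzed it when both marginals are sampled and the algorithm is stopped after $k$ iterations.

In their setting the two samples play very different roles. The target points can be read off the drift, and every trajectory ends at one of them. The source points are discarded after training, and only $n-1$ free weights depend on them. We call the drift at iteration $k$ a *checkpoint* and ask: **do the checkpoints still contain the source sample?** The question matters whenever the source data are confidential and the drifts, or the target-side Sinkhorn vectors, are shared.

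### 1.1 Contributions

**A sharp threshold for recovery.** Theorem 1 shows that any $\kappa$ checkpoints almost surely determine the source sample when
$$\kappa\,(n-1)>m\,d_\mu .$$
Under the reverse strict inequality, all source points can be moved without changing the checkpoints. At equality, finitely many candidates remain. For example, Figure 3 of Maeda et al. (2025) uses $m=n=1000$ points in the plane and the checkpoints $k=1,5,10,\infty$. For marginals with densities, any three of these four drifts determine all 1000 source points, and no two determine any.

**Recovery of a whole distribution.** With $d+1$ target points, the converged drift depends on the source through only $d$ numbers. Theorem 2 shows that any infinite set of intermediate drifts determines the entire source distribution.

**Finite precision.** Theorem 3 concerns potentials released with an error slightly below the sampling error $m^{-1/2}$. In fixed dimension such an error can hide each source point. In high dimension we give a model in which a linear-time test detects source points however the error is chosen.

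### 1.2 Related Work

**Schrödinger bridges and entropic optimal transport.** Finite-sample theory bounds the effect of sampling on potentials and drifts. Besides the two papers above, see Belomestny (2026) and González-Sanz et al. (2026). We study the inverse of that map. Inverse optimal transport recovers a cost from an observed coupling (Peyré et al., 2026), whereas neither the coupling nor the source points are observed here. Work on memorization in diffusion models concerns the target sample (e.g., Liao, 2026). We know of no earlier study of the source side.

**Identifiability and data reconstruction.** The closest result is Sontag's (2002) theorem that $2p+1$ generic evaluations identify a member of an analytic family with $p$ parameters. Amir et al. (2023) developed it for atomic measures. A Sinkhorn potential is, up to a factor, the logarithm of a sum of $m$ Gaussians. These results therefore give recovery of every source sample when $\nu$ has a density and $n\ge 2m(d+1)+1$.

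That argument treats the Gaussian weights as free parameters, so it gives nothing when $n\le m$, however many checkpoints are known. Theorem 1 uses the Sinkhorn dynamics and gives the exact threshold for random samples. In a similar spirit, Iurada et al. (2025) reconstruct the training data of random feature models when the number of parameters far exceeds the number of data coordinates. Our membership test adapts the tracing attack of Dwork et al. (2015).

**Proof techniques.** The use of Ax's (1971) theorem to exclude excess solutions of exponential equations follows Zilber (2002). Lemma 2 is the argument of Harder and Narasimhan (1975). Amerik et al. (2011) obtained dense orbits from multiplicatively independent eigenvalues, and Scanlon (2011) applied o-minimality to coincidences along orbits. We use both ideas in Theorem 2.

### 1.3 Notations

We write $N=n-1$, $H_n=\{h\in\mathbb R^n:\sum_jh_j=0\}$ and $\operatorname{osc}h=\max_jh_j-\min_jh_j$. The probability simplex in $\mathbb R^n$ is $\Delta_n$, the standard basis vectors are $e_j$, and $\nu(f)=\int f\,d\nu$. "Analytic" means real-analytic. The *generic rank* of an analytic map on a connected manifold is its maximal rank, which is attained outside a closed null set. Positive numbers $\theta_1,\dots,\theta_p$ are *multiplicatively independent* if $\theta^\gamma:=\prod_i\theta_i^{\gamma_i}\neq1$ for all nonzero $\gamma\in\mathbb Z^p$.

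## 2 Preliminaries

### 2.1 Sinkhorn Algorithm

Let $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_n)$ be independent i.i.d. samples from $\mu$ and $\nu$, with empirical measures $\mu_m$ and $\nu_n$. Fix $\varepsilon>0$. For a log-kernel $L\in\mathbb R^{m\times n}$, one Sinkhorn iteration maps $h\in\mathbb R^n$ to
$$h_j^+=-\log\Big(\frac nm\sum_{i=1}^m\frac{e^{L_{ij}}}{\sum_le^{L_{il}+h_l}}\Big).\tag{1}$$
We start from $h^{(0)}=0$. With $L_{ij}=-\|X_i-Y_j\|^2/2\varepsilon$, the vector $g^{(k)}=\varepsilon h^{(k)}$ is the target potential after $k$ iterations.

The map (1) is a contraction for $\operatorname{osc}$ (Franklin and Lorenz, 1989). For points in $B(0,R)$ the contraction factor is at most $r^2$, where $r=\tanh(R^2/\varepsilon)$. Modulo constants, the iterates converge to the unique fixed point $h^{(\infty)}$, which gives the optimal potential. By the implicit function theorem, $h^{(\infty)}$ is analytic in $L$. The same facts hold with any compactly supported source $\alpha$ in place of $\mu_m$, and with unequal target weights.

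### 2.2 Sinkhorn Bridge

For $1\le k\le\infty$, the Sinkhorn bridge $P^k_{m,n}$ is the law of the diffusion with initial law $\mu$, noise $\sqrt\varepsilon\,dB_t$ and drift
$$b^{(k)}(z,t)=\varepsilon\nabla_z\log\sum_{j=1}^n\exp\Big(\frac{g_j^{(k)}}{\varepsilon}-\frac{\|z-Y_j\|^2}{2\varepsilon(1-t)}\Big).\tag{2}$$
At any one time $t<1$, the drift determines the Gaussian sum in (2) up to a constant factor. If the $Y_j$ are distinct, knowing $b^{(k)}$ is therefore the same as knowing the target points and knowing $g^{(k)}$ modulo constants.

### 2.3 Convergence Rate of Two-Sample Estimation

For bounded supports and a target on a compact manifold of dimension $d_\nu$, Maeda et al. (2025) bound the expected squared total variation error of $P^k_{m,n}$ on $[0,\tau]$, $\tau<1$, by $\mathcal O(1/m+1/n+r^{4k})$. The exponents in their constant are governed by $d_\nu$. Our proofs do not use this bound.

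## 3 Main Results

All proofs are in the Appendix.

### 3.1 Recovery from Finitely Many Checkpoints

**Assumption 1.** The source $\mu$ has a density with respect to the volume of a connected analytic submanifold $\mathcal X\subset\mathbb R^d$ of dimension $d_\mu$. The set $\mathcal X$ is semialgebraic and lies in no affine hyperplane.

**Assumption 2.** The target $\nu$ has a density with respect to the volume of a connected analytic submanifold $\mathcal Y\subset\mathbb R^d$ that lies in no affine hyperplane.

The choice $\mathcal X=\mathcal Y=\mathbb R^d$ covers every pair of Lebesgue densities, with $d_\mu=d$.

Fix a set $\mathcal K\subset\{1,2,\dots\}\cup\{\infty\}$ with $\kappa\geq1$ elements. We call $x'\in\mathcal X^m$ *compatible* if the samples $(x',Y)$ and $(X,Y)$ give the same drift $b^{(k)}$ for every $k\in\mathcal K$.

**Theorem 1 (Recovery threshold).** *Suppose that Assumptions 1 and 2 hold and that $n\ge d+2$. The following statements hold almost surely.*

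1. *If $\kappa(n-1)<md_\mu$, there are compatible samples arbitrarily close to $X$ that share no point with $X$.*
2. *If $\kappa(n-1)=md_\mu$, there are finitely many compatible samples.*
3. *If $\kappa(n-1)>md_\mu$, the only compatible samples are the reorderings of $X$. Moreover, for each compact $\mathcal C\subset\mathcal X$ there is a finite random constant $C$ such that every $x'\in\mathcal C^m$, with potentials $g'^{(k)}$, satisfies*
$$\min_{\pi\in S_m}\max_i\|x'_{\pi(i)}-X_i\|\le C\max_{k\in\mathcal K}\operatorname{osc}\big(g'^{(k)}-g^{(k)}\big).$$

Three comments are in order.

(1) The threshold does not depend on $\varepsilon$ or on which iterations are saved. The first iterate counts as much as the limit, and two consecutive late iterates count as two.

(2) The source dimension governs recovery, and the target dimension plays no role. A target on a curve gives the same threshold as a target with a density. When $m=n>d+1$, any $d_\mu+1$ checkpoints suffice and $d_\mu$ checkpoints do not.

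(3) An observer who knows $\mu$ needs only the terminal law of each $P^k_{m,n}$. Its weights are the gradient, at $h^{(k)}$, of a known function that is strictly convex modulo constants. Hence they determine $h^{(k)}$.

### 3.2 Recovery from Infinitely Many Checkpoints

Theorem 1 assumes that $m$ and $\mathcal X$ are known. With infinitely many checkpoints neither is needed, and the source need not be discrete. Write $b^{(k)}[\alpha]$ for the drift computed from a source $\alpha$ and the target sample $Y$.

**Theorem 2 (Recovery of a distribution).** *Let $n\ge d+1$ and let $\nu$ have a Lebesgue density. Let $\alpha$ be a compactly supported probability measure whose support has at least $n$ points. Almost surely, $\alpha$ is the only compactly supported probability measure $\alpha'$ such that $b^{(k)}[\alpha']=b^{(k)}[\alpha]$ for infinitely many $k$.*

The theorem applies to $\alpha=\mu_m$ whenever $X$ has at least $n$ distinct points. It also applies to $\alpha=\mu$, the one-sample setting of Pooladian and Niles-Weed (2025). The condition $n\ge d+1$ is necessary, since shifting the source orthogonally to the affine hull of $Y$ changes no drift. For an empirical source of known size, the proof gives a finite reconstruction procedure (Remark 1).

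### 3.3 Checkpoints of Finite Precision

An error of oscillation $\delta$ in the potential changes the law of the endpoint, given the starting point, by at most $\delta/\varepsilon$ in total variation. The same then holds for the path law. An error $\delta\le m^{-1/2}$ thus preserves the rate in Section 2.3, and one may hope to use it to hide the source points. Below, $I$ denotes mutual information and $\mathrm{He}_D$ is the probabilists' Hermite polynomial of degree $D$.

**Theorem 3 (Finite precision).**

*(a) Let $\mu$ and $\nu$ be supported in $B(0,R)$, and let $0<\delta<1/2$. There are functions $\tilde g^{(k)}$ of $(X,Y)$ such that $\operatorname{osc}(\tilde g^{(k)}-g^{(k)})\le\delta$ for all $k\le\infty$ and, for every $i$,*
$$I\big(X_i\,;\,Y,(\tilde g^{(k)})_{k\le\infty}\big)\le\frac{C(d,R,\varepsilon)\log^{d+1}(1/\delta)}{m}.$$

*(b) Fix $\varepsilon>0$ and an integer $D\ge1$. Let $\mu$ be uniform on the unit sphere, let $\nu=\mathcal N(0,I_d)$, and let $2\le k\le\infty$. Let $m\to\infty$ with $m=o(d^{D/2})$, $m^2=o(n)$ and $\delta=o(m^{-1/2})$. For any $\tilde g$ computed from $(X,Y)$ with $\operatorname{osc}(\tilde g-g^{(k)})\le\delta$, set*
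$$T(x)=m\,\frac{\sum_j\tilde\Gamma_j\,\mathrm{He}_D(\langle x,Y_j\rangle)}{\sum_j\tilde\Gamma_j},\qquad\tilde\Gamma_j=e^{(\|Y_j\|^2/2-\tilde g_j)/\varepsilon}.$$
*There is $c=c(\varepsilon,D)>0$ such that $\mathbb P(T(x)>c)\to1$ when $x$ is a uniformly chosen source point, and $\mathbb P(T(x)>c)\to0$ when $x$ is a fresh draw from $\mu$.*

### 3.4 Other Estimators of the Schrödinger Bridge

Theorems 1 and 2 apply to every method whose drifts equal (2). Maeda et al. (2025, Propositions 1 and 2) identify the exact optimizers of [SF]²M, lightSB(-M), DSBM-IMF and BM2 with $b^{(\infty)}$. They also identify the iterates of the last two methods, started from the reference process, with the drifts $b^{(k)}$.

## 4 Conclusion and Discussion

The Sinkhorn bridge stores its source sample as well as its target sample. Recovery is all or nothing, and it occurs as soon as the saved weights outnumber the source coordinates. Late iterations are statistically almost indistinguishable, yet each saved one moves the threshold by the same amount.

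Several questions remain open. We do not decide uniqueness at the threshold itself, or for finitely many checkpoints when $n=d+1$. We give no efficient algorithm near the threshold, and we do not bound the constant in Theorem 1. Theorem 3 shows that the precision needed for an attack depends strongly on the dimension.

# Appendix

## A Omitted Proofs

We use four known results. Here $\operatorname{td}$ denotes the transcendence degree over $\mathbb R$ of the field generated by a family of functions.

**(F1)** (Ax, 1971, Theorem 3.) Let $f_1,\dots,f_p$ be analytic on a ball and linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{td}(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})$ is at least $p$ plus the generic rank of $(f_1,\dots,f_p)$.

**(F2)** (van den Dries and Miller, 1994; van den Dries, 1998.) The real field with $\exp$ and restricted analytic functions is o-minimal and has analytic cell decomposition. "Definable" refers to this structure. We use these consequences:

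- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable subset of a definable manifold is null if it has empty interior.
- A definable family of nonempty sets, indexed by an open set, has a definable selection that is analytic on a dense open set.
- For a definable map on a $p$-dimensional set, the values with infinite fibre form a set of dimension less than $p$.

**(F3)** (Poincaré–Dulac; Ilyashenko and Yakovenko, 2008, §5.) Suppose that the derivative of an analytic map at a fixed point is diagonalizable with eigenvalues $\theta_i\in(0,1)$. In suitable analytic coordinates, the $i$-th component of the map is $\theta_iz_i$ plus a linear combination of monomials $z^\gamma$ with $|\gamma|\ge2$ and $\theta^\gamma=\theta_i$. This system is triangular, so its orbits are $z_i=p_i(k)\theta_i^k$ with polynomials $p_i$. It is linear if the $\theta_i$ are multiplicatively independent.

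**(F4)** (Borchardt, 1857.) For distinct positive $s_1,\dots,s_p$ and distinct positive $t_1,\dots,t_p$,
$$\det[(s_i+t_j)^{-2}]=\det[(s_i+t_j)^{-1}]\operatorname{per}[(s_i+t_j)^{-1}]\ne0.$$

### A.1 Proof of Theorem 1

Adding a constant to a row of $L$ does not change (1). We therefore work in the space $\mathcal L=\mathbb R^m\otimes H_n$ of matrices with zero row sums, which has dimension $mN$. Let $F(L)=(h^{(k)})_{k\in\mathcal K}$, with each iterate centered so that it lies in $H_n$.

The map $F$ is analytic, invariant under row permutations and equivariant under column permutations. The coordinates of $e^F$ are semialgebraic functions of $(e^{L_{ij}})_{i\le m,\,j<n}$. This includes $k=\infty$, because the normalized fixed point is the unique positive solution of polynomial equations. In particular, $F$ is definable.

Condition on a value $Y=y$ with the three properties in Lemma 4. The row-centered log-kernel of $x\in\mathcal X^m$ is
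$$\ell(x)_{ij}=\langle x_i,y_j-\bar y\rangle/\varepsilon+c_j,$$
where $c_j$ depends only on $y$. It is an injective affine function of $x$. By Section 2.2, the compatible samples form the fibre through $X$ of $\Psi=F\circ\ell:\mathcal X^m\to H_n^\kappa$.

*Proof of Theorem 1.* Suppose first that $\kappa N<md_\mu$. Near almost every $x$, the fibre of $\Psi$ is a manifold with tangent space $\ker D\Psi(x)\ne0$. By symmetry, the generic rank of $x\mapsto(\Psi(x),x_i)$ does not depend on $i$. It must exceed that of $\Psi$, since otherwise the kernel would be zero. So at almost every $x$, some kernel vector has all $m$ components nonzero. A curve in the fibre with this tangent vector proves part 1.

Now let $\kappa N\ge md_\mu$. If $\kappa>m$, we keep only $m$ checkpoints. The inequality stays strict because $N>d_\mu$. We may thus assume $\kappa\le m$ and apply Lemma 1 below.

Let the generic rank of $\Psi$ be $md_\mu-u$. By the constant rank theorem there are local coordinates $(a,b)$, with $b\in\mathbb R^u$, in which $\Psi$ depends only on $a$. Lemma 1, applied to $x=(a,b)$ and $x'=(a,b')$ as functions of $(a,b,b')$, gives $u=0$. So $\Psi$ is an immersion outside a closed null set. The points with infinite fibre are mapped into a set of dimension less than $md_\mu$. They therefore have empty interior and form a null set by (F2). This proves part 2.

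For part 3, consider the definable set of $x$ whose fibre contains a point that is not a reordering of $x$. Suppose it is not null. By (F2), we can select such a point $x'(x)$ analytically on a coordinate ball on which $\Psi$ is an immersion. Differentiating $\Psi(x'(x))=\Psi(x)$ shows that $x'$ is a local diffeomorphism, which contradicts Lemma 1. The stability bound holds near each reordering of $X$ because $D\Psi$ is injective there. It holds on the rest of $\mathcal C^m$ by compactness. ∎

**Lemma 1.** *Let $\kappa\le m$ and $\kappa N\ge md_\mu$. Let $x,x'$ be analytic submersions from a ball to $\mathcal X^m$ with $\Psi\circ x=\Psi\circ x'$, and let $md_\mu+u$ be the generic rank of $(x,x')$. Then $u=0$. If $\kappa N>md_\mu$, then $x'$ is a fixed reordering of $x$.*

*Proof.* Write $\ell$ and $\ell'$ for $\ell\circ x$ and $\ell\circ x'$. Exponentials are taken entrywise.

**Step 1: Independence of the kernel entries.** By Lemma 4(b) for one-dimensional spaces, the $mN$ functions $\ell_{ij}$, $j<n$, are linearly independent over $\mathbb Q$ modulo constants. Since $\mathcal X$ is semialgebraic, $\operatorname{td}(\ell)\le md_\mu$. By (F1), $\operatorname{td}(\ell,e^\ell)\ge mN+md_\mu$. Hence the functions $e^{\ell_{ij}}$, $j<n$, are algebraically independent.

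Let $\mathcal A$ be the algebra of analytic functions on $\mathcal L$ that are semialgebraic in $a=(e^{L_{ij}})_{j<n}$. A nonzero $\varphi\in\mathcal A$ satisfies an equation $\sum_ip_i(a)\varphi^i=0$ with polynomials $p_i$ and $p_0\ne0$. Thus $\varphi\mapsto\varphi\circ\ell$ is an injective homomorphism on $\mathcal A$. It preserves algebraic independence, and its values are algebraic over $\mathbb R(e^\ell)$. The same statements hold for $\ell'$.

**Step 2: Counting.** Consider the rational matrices $A\in\mathcal L$ for which $\langle A,\ell'\rangle$ equals a constant plus a rational combination of the entries of $\ell$. Let $W$ be their real span and $U=W^\perp\subset\mathcal L$. Put $w=\dim W$ and $s=\dim U=mN-w$. Modulo constants, the entries of $\ell$ and $\ell'$ span a $\mathbb Q$-vector space of dimension $2mN-w$. By (F1),
$$\operatorname{td}(\ell,\ell')+\operatorname{td}(e^\ell,e^{\ell'})\ge2mN-w+md_\mu+u.\tag{3}$$

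We bound both terms with one observation. If a family of transcendence degree $t$ is algebraic over each of two fields, then the field they generate has transcendence degree at most the sum of theirs minus $t$.

The functions $\langle A,\ell'\rangle$, $A\in W$, belong to both $\mathbb R(\ell)$ and $\mathbb R(\ell')$. By Lemma 4(b), their generic rank is at least $wd_\mu/N$, and so is their transcendence degree. Therefore
$$\operatorname{td}(\ell,\ell')\le2md_\mu-wd_\mu/N=md_\mu+sd_\mu/N.\tag{4}$$

Next, take the coordinates of $e^{F(L)}$ together with the functions $e^{\langle A,L\rangle}$, where $A$ runs over a rational basis of $W$. This family lies in $\mathcal A$. By Lemma 3, its generic rank is at least $w+s\kappa/m$. By Step 1, its composition with $\ell'$ has at least this transcendence degree and is algebraic over $\mathbb R(e^{\ell'})$. It is also algebraic over $\mathbb R(e^\ell)$, by the definition of $W$ and because $F(\ell')=F(\ell)$. Therefore
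$$\operatorname{td}(e^\ell,e^{\ell'})\le2mN-w-s\kappa/m.\tag{5}$$

Combining (3), (4) and (5) gives
$$u+s\Big(\frac\kappa m-\frac{d_\mu}N\Big)\le0.$$
Both terms are nonnegative. Hence $u=0$, and $s=0$ if $\kappa N>md_\mu$.

**Step 3: The case $s=0$.** Now $\ell'=\mathcal M\ell+L_0$ for a rational endomorphism $\mathcal M$ of $\mathcal L$ and a constant $L_0\in\mathcal L$. Step 1 for $\ell'$ shows that $\mathcal M$ is invertible.

Every nonempty open subset of $\mathcal X$ affinely spans $\mathbb R^d$. So the values of $\ell$, and those of $\ell'$, affinely span a translate of $\mathbb R^m\otimes E(y)$, with $E(y)$ as in Lemma 4. Each of the $m^2$ blocks of $\mathcal M$ therefore preserves $E(y)$, and it is scalar by Lemma 4(c). Thus $\ell'=M\ell+L_0$ with $M\in GL_m(\mathbb Q)$.

The coordinates of $e^{F(ML+L_0)}-e^{F(L)}$ lie in $\mathcal A$ and vanish at $L=\ell$. By Step 1 they vanish identically. Lemma 5 shows that $L_0=0$ and that $M$ is a permutation matrix. ∎

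### A.2 Proof of Theorem 2

For target points $y$, put
$$a_j(x)=e^{-\|x-y_j\|^2/2\varepsilon},\qquad w(v)=\int\frac{a(x)}{\langle a(x),v\rangle}\,d\alpha(x).$$
Let $S(v)\in\Delta_n$ be proportional to $(1/w_j(v))_j$. In the variable $v\propto e^h$, iteration (1) reads $v^{(k+1)}=S(v^{(k)})$. The map $S$ is analytic on a neighborhood of the closed simplex and maps the simplex into its interior. Its iterates converge uniformly to the fixed point $v^*$.

By Lemma 7, for almost every $y$ the derivative $DS(v^*)$ is diagonalizable with multiplicatively independent eigenvalues $\theta_1,\dots,\theta_N\in(0,1)$. By (F3), there are analytic coordinates $\sigma_i$ near $v^*$ with $\sigma_i\circ S=\theta_i\sigma_i$. The formula $\sigma_i=\theta_i^{-k}\sigma_i\circ S^k$, for large $k$, extends them analytically to a neighborhood of $\Delta_n$.

**Step 1: The initialization is generic.** We claim that $\sigma_i(v^{(0)})\ne0$ for all $i$ and almost every $y$. Translating all target points by $z$ multiplies $a_j(x)$ by $e^{-\langle z,y_j\rangle/\varepsilon}$ and by a factor independent of $j$. After a diagonal change of variables, the translated problem has the same map $S$ and the initial point $v(z)\propto(e^{-\langle z,y_j\rangle/\varepsilon})_j$.

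Order the points so that $y_1$ has the smallest first coordinate. For almost every $y$, the numbers $\vartheta_j=e^{-\langle e_1,y_j-y_1\rangle/\varepsilon}$, $j\ge2$, lie in $(0,1)$ and are multiplicatively independent. The ratios $v_j/v_1$ are analytic coordinates at the first vertex of $\Delta_n$, and at $v(ke_1)$ they equal $\vartheta_j^k$.

If $\sigma_i(v(z))$ vanished for all $z$, Lemma 6 would make $\sigma_i$ vanish near that vertex. It would then vanish on all of $\Delta_n$, which is impossible for a coordinate. So $\sigma_i(v(z))\ne0$ for almost every $z$. The claimed property is Borel in $y$, because the Taylor coefficients of $\sigma_i$ can be chosen measurably. Fubini's theorem proves the claim.

Since $\sigma_i(v^{(k)})=\theta_i^k\sigma_i(v^{(0)})$, a second use of Lemma 6 gives the following.

(∗) *An analytic function near $v^*$ in $\Delta_n$ that vanishes at $v^{(k)}$ for infinitely many $k$ is zero near $v^*$.*

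**Step 2: The orbits eventually coincide.** Let $\alpha'$ be as in the theorem, with associated objects $w'$, $S'$ and $v'^{(k)}$. Its orbit also converges to $v^*$. If the vectors $a(x)$, $x\in\operatorname{supp}\alpha'$, were orthogonal to some $c\ne0$, then $\sum_jc_j/v_j'^{(k)}=0$ for all $k\ge1$. This contradicts (∗). So these vectors span $\mathbb R^n$, and by Lemma 7 the derivative $DS'(v^*)$ is diagonalizable with eigenvalues in $(0,1)$.

By (F3), for large $k$ the sequence $v^{(k)}-v'^{(k)}$ is the restriction to the integers of a definable function of a real variable. The zero set of this function is unbounded, so it contains a half-line by (F2).

**Step 3: The map determines the source.** We now have $S(v^{(k)})=S'(v^{(k)})$ for all large $k$. By (∗), $S=S'$ near $v^*$. The function $w$ is homogeneous of degree $-1$ and satisfies $\langle w(v),v\rangle=1$, and the same holds for $w'$. Hence $w=w'$ near $v^*$ in $\mathbb R^n$.

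Put $q_j(x)=v_j^*a_j(x)/\langle a(x),v^*\rangle$ and $v_j=v_j^*(1+u_j)$. For small $u$,
$$\sum_ju_jv_j^*w_j(v)=\int\frac{\langle q(x),u\rangle}{1+\langle q(x),u\rangle}\,d\alpha(x).$$
Expanding in $u$ shows that the bounded vector $q$ has the same moments under $\alpha$ and $\alpha'$, hence the same law. Almost surely the $y_j$ affinely span $\mathbb R^d$, and then $q$ is injective. So $\alpha=\alpha'$. ∎

**Remark 1.** For $\alpha=\mu_m$ we have $w=\frac1m\nabla\log P$, where $P(v)=\prod_i\langle a(X_i),v\rangle$. Two consecutive checkpoints give $w(v^{(k)})$. They therefore give the linear equations $\nabla Q(v^{(k)})=mQ(v^{(k)})w(v^{(k)})$ on the coefficients of an unknown form $Q$ of degree $m$. By (∗) applied to $\nabla(Q/P)$, only the multiples of $P$ solve all these equations. One adds equations until the solution space is a line, which takes finitely many steps. The linear factors of $P$ then give the source points.

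### A.3 Proof of Theorem 3

**Part (a).** The source enters (1) only through the terms $-\log\mu_m(\varphi)$, where
$$\varphi(x)=\frac{e^{\langle x,Y_j\rangle/\varepsilon}}{\sum_lv_le^{\langle x,Y_l\rangle/\varepsilon}},\qquad v\in\Delta_n.$$
The denominator has positive real part when $\|\operatorname{Im}x\|\le\varepsilon/R$. These functions are thus holomorphic and uniformly bounded on a fixed complex neighborhood of $[-R,R]^d$. They are also uniformly bounded below on the cube. Their coefficients in the tensor Chebyshev basis $(T_\gamma)$ of the cube are at most $Ce^{-c|\gamma|}$, with constants depending only on $d,R,\varepsilon$.

Let $Z$ be the list of the moments $\mu_m(T_\gamma)$ with $|\gamma|\le C_1\log(1/\delta)$, rounded to multiples of $\delta/C_1$. Its entropy is at most $C\log^{d+1}(1/\delta)$. For each value of $Z$, fix one sample in $B(0,R)^m$ with that value, and let $\tilde g^{(k)}$ be its potentials against $Y$.

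For $C_1$ large, the two maps (1) differ by at most $(1-r^2)\delta/\varepsilon$ in oscillation at every $h$. Contraction then gives $\operatorname{osc}(\tilde g^{(k)}-g^{(k)})\le\delta$ for all $k$. The information in question is at most $I(X_i;Z,Y)=I(X_i;Z)$. This does not depend on $i$, and by independence $\sum_iI(X_i;Z)$ is at most the entropy of $Z$.

**Part (b).** Constants depend only on $\varepsilon$ and $D$. Add fresh points $X_{m+1},\dots,X_{2m}$, and put
$$\varphi_i(y)=e^{\langle X_i,y\rangle/\varepsilon-1/(2\varepsilon^2)},\qquad\eta_l(y)=\mathrm{He}_D(\langle X_l,y\rangle).$$
Then $\nu(\varphi_i)=1$, $\nu(\varphi_i\eta_l)=(\langle X_i,X_l\rangle/\varepsilon)^D$ and $\nu(\eta_i\eta_l)=D!\,\langle X_i,X_l\rangle^D$. By Chebyshev's inequality and $m^2=o(n)$, with probability tending to one we have
$$\tfrac12\le\nu_n(\varphi_i)\le2,\qquad\nu_n(\varphi_i^2)\le C,\qquad\nu_n(\varphi_i/\varphi_l)\le C\qquad(i,l\le m).$$
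We work on this event.

By (1), the vector $e^{(\|Y_j\|^2/2-g_j^{(k)})/\varepsilon}$ is proportional to the values at $Y_j$ of a convex combination $\Gamma=\sum_{i\le m}\omega_i\varphi_i$. Its weights satisfy $\omega_i\propto1/\nu_n(\varphi_i/\Gamma')$, where $\Gamma'$ is the convex combination from the previous iteration. For $k=\infty$ we have $\Gamma'=\Gamma$. Convexity of $t\mapsto1/t$ gives
$$C^{-1}\le\nu_n(\Gamma'/\varphi_i)^{-1}\le\nu_n(\varphi_i/\Gamma')\le C.$$
Hence $C^{-2}\le m\omega_i\le C^2$. Set $\omega_l=0$ for $l>m$. Then
$$|\nu_n(\Gamma\eta_l)-\varepsilon^{-D}\omega_l|\le\frac{C^2}m\sum_{i\le m}\big|\nu_n(\varphi_i\eta_l)-\varepsilon^{-D}\mathbf 1_{i=l}\big|.$$
The right side has expectation $O(d^{-D/2}+n^{-1/2})=o(1/m)$.

Up to a constant factor, $\tilde\Gamma=\Gamma(1+\zeta)$ with $|\zeta|\le C\delta$. The Gram matrix $G=(\nu_n(\eta_i\eta_l))_{i,l\le2m}$ satisfies $\mathbb E\|G-D!\,I\|_F^2\le Cm^2(d^{-D}+1/n)\to0$. With probability tending to one, it follows that
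$$\frac1m\sum_{l\le2m}\nu_n(\Gamma\zeta\eta_l)^2\le\frac{\|G\|}m\,\nu_n(\Gamma^2\zeta^2)\le\frac{C\delta^2}m=o(m^{-2}).$$
So for $l$ uniform in either half of $\{1,\dots,2m\}$, we have $m\,\nu_n(\tilde\Gamma\eta_l)=\varepsilon^{-D}m\omega_l+o_{\mathbb P}(1)$. Since $1/3\le\nu_n(\tilde\Gamma)\le3$ for large $m$, the claim follows. ∎

## B Technical Lemmas

### B.1 Lemmas used for Theorem 1

Throughout this subsection $n\ge d+2\ge3$.

**Lemma 2.** *Let $D_p$ be linear maps on $\mathcal L$ that depend analytically on a point $p$ of a connected manifold. For subspaces $U\subset\mathcal L$, put $\rho(U)=\max_p\dim D_pU$. Suppose that $\rho$ is invariant under row and column permutations. If $\rho(U)\ge\theta\dim U$ for $U=\mathbf 1\otimes H_n$, $U=H_m\otimes H_n$ and $U=\mathcal L$, then this holds for every $U$.*

*Proof.* Any finitely many of the maxima are attained at a common $p$. Hence $\rho(U+U')+\rho(U\cap U')\le\rho(U)+\rho(U')$. The function $\rho-\theta\dim$ takes finitely many values and satisfies the same inequality, so a sum of two minimizers is a minimizer. The largest minimizer is therefore unique, and so it is invariant under $S_m\times S_n$.

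The representations $\mathbf 1\otimes H_n$ and $H_m\otimes H_n$ are irreducible and nonisomorphic, except that the second is zero when $m=1$. The largest minimizer is thus $0$ or one of the three listed spaces. So the minimum is nonnegative. ∎

Lemmas 3 and 5 use one family of kernels. For $\xi\in\mathbb R^m$, let $L(\xi)$ be the row-centered version of the matrix whose last column is $\xi$ and whose other columns are zero. The first $N$ coordinates of $h^{(k)}$ are then equal. By (1), the difference $f_k=h_1^{(k)}-h_n^{(k)}$ satisfies
$$f_0=0,\qquad f_{k+1}=f_k+\chi^{-1}\Big(\frac1m\sum_i\chi(\xi_i-f_k)\Big),\qquad\chi(z)=\frac{e^z}{N+e^z}.\tag{6}$$
With the convention $\infty\pm1=\infty$, this and the recursions below also hold for $k=\infty$.

**Lemma 3.** *If $\kappa\le m\le\kappa N$, then $\max_L\dim DF(L)U\ge\frac\kappa m\dim U$ for every subspace $U\subset\mathcal L$.*

*Proof.* We check the three cases of Lemma 2. For $L=\mathbf 1c^\top$, we have $h^{(k)}=-c$ modulo constants for every $k\ge1$. So $DF(0)$ is injective on $\mathbf 1\otimes H_n$. This also settles $m=1$.

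Let $m\ge2$, and work at $L(\xi)$ with distinct $\xi_i>0$. Put $q_i=\chi(\xi_i-f_k)$ and let $\bar q$ be the mean of the $q_i$. In (6),
$$\frac{\partial f_{k+1}}{\partial f_k}=\frac{\frac1m\sum_i(q_i-\bar q)^2}{\bar q(1-\bar q)}>0.$$
Since $f_1>0$, it follows that $f_0<f_1<\dots<f_\infty$. Put $s_i=e^{\xi_i}$ and $t_k=Ne^{f_k}$, so that $q_i=s_i/(s_i+t_k)$. Split $H_n=\mathbb R(e_n-\mathbf 1/n)\oplus H'$, where $H'=\{c\in H_n:c_n=0\}$. We compute $DF$ on the two parts.

*Directions in $H'$.* Let $\dot L=\zeta c^\top$ with $c\in H'$. If $\dot h$ is a multiple of $c$, the denominators in (1) do not change to first order. By induction, and by uniqueness of the linearized fixed point when $k=\infty$,
$$\dot h^{(k)}=-\langle p^{(k)},\zeta\rangle\,c,\qquad p^{(k)}_i\propto\frac1{s_i+t_{k-1}}.$$
A nonzero function $s\mapsto\beta_0+\sum_{k\in\mathcal K}\beta_k/(s+t_{k-1})$ has at most $\kappa$ positive zeros, and at most $\kappa-1$ if $\beta_0=0$. So the vectors $p^{(k)}$, $k\in\mathcal K$, are linearly independent. If $\kappa<m$, they remain so together with $\mathbf 1$. Hence $DF$ has rank $\kappa(N-1)$ on $\mathbb R^m\otimes H'$. If $\kappa<m$, it has the same rank on $H_m\otimes H'$.

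*Directions $\dot\xi$.* Differentiating (6) gives
$$\dot f_{k+1}=A_k\dot f_k+B_k\psi(t_k),\qquad\psi(t)=\sum_i\frac{\dot\xi_is_i}{(s_i+t)^2},$$
with $A_k,B_k>0$ and $\dot f_0=0$. Suppose that $\dot f_k=0$ for all $k\in\mathcal K$. Let $k<k'$ be consecutive finite elements of $\{0\}\cup\mathcal K$. A positive combination of $\psi(t_k),\dots,\psi(t_{k'-1})$ vanishes, so $\psi$ has a zero in $[t_k,t_{k'-1}]$. These intervals are disjoint. If $\infty\in\mathcal K$, then also $\psi(t_\infty)=0$.

Thus $\psi$ has $\kappa$ distinct positive zeros. If $\dot\xi$ is supported on the first $\kappa$ coordinates, (F4) forces $\dot\xi=0$. This part of $DF$ therefore has rank $\kappa$, and rank at least $\kappa-1$ on $\dot\xi\in H_m$.

The two parts take values in complementary subspaces, so $DF$ has rank $\kappa N=\frac\kappa m\dim\mathcal L$. If $\kappa=m$, it is injective and we are done. If $\kappa<m$, its rank on $H_m\otimes H_n$ is at least $\kappa N-1$. This is at least $\frac\kappa m(m-1)N$ because $\kappa N\ge m$. ∎

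**Lemma 4.** *Under Assumptions 1 and 2, almost every $y\in\mathcal Y^n$ has the following properties.*

*(a) The points $y_j$ are distinct and affinely span $\mathbb R^d$.*

*(b) For every subspace $W\subset\mathcal L$ spanned by rational matrices, the functions $x\mapsto\langle A,\ell(x)\rangle$, $A\in W$, have generic rank at least $\frac{d_\mu}N\dim W$ on $\mathcal X^m$.*

*(c) Every rational endomorphism of $H_n$ that preserves $E(y)=\{(\langle z,y_j-\bar y\rangle)_j:z\in\mathbb R^d\}$ is scalar.*

*Proof.* Property (a) fails only on the zero sets of finitely many nonzero analytic functions.

For (b), let $D_{x,y}A$ be the gradient of $\langle A,\ell(\cdot)\rangle$ on $\mathcal X^m$. Its $i$-th component is the projection of $\varepsilon^{-1}\sum_jA_{ij}y_j$ onto $T_{x_i}\mathcal X$. Let $W=W_0\otimes H_n$ and let $y$ satisfy (a). Before projection, these vectors fill $W_0\otimes\mathbb R^d$. The space $W_0$ projects isomorphically onto some $\dim W_0$ coordinates, so $\dim D_{x,y}W\ge d_\mu\dim W_0=\frac{d_\mu}N\dim W$. Lemma 2 extends this bound to every $W$, at almost every $(x,y)$. There are countably many rational $W$, so Fubini's theorem gives (b).

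For (c), it suffices to show that an endomorphism $B$ that preserves $E(y)$ on a set of positive measure is scalar. The condition $\dim(E(y)+BE(y))\le d$ is the vanishing of analytic minors, so it then holds on all of $\mathcal Y^n$. For every affinely spanning $y$, the adjoint $B^\top$ thus preserves $E(y)^\perp=\{c\in H_n:\sum_jc_jy_j=0\}$.

Fix $i\ne l$ and let $c=B^\top(e_i-e_l)$. Since $n-1\ge d+1$, spanning configurations are dense among those with $y_i=y_l$. Hence $\sum_jc_jy_j=0$ whenever $y_i=y_l$. Varying the other points one at a time gives $c_j=0$ for $j\ne i,l$. So every $e_i-e_l$ is an eigenvector of $B^\top$. The identity $(e_i-e_l)+(e_l-e_j)=e_i-e_j$ forces all the eigenvalues to agree. ∎

**Lemma 5.** *Let $\kappa\le m\le\kappa N$. If $M\in GL_m(\mathbb R)$ and $L_0\in\mathcal L$ satisfy $F(ML+L_0)=F(L)$ for all $L$, then $L_0=0$ and $M$ is a permutation matrix.*

*Proof.* Let $\Pi$ be an $n\times n$ permutation matrix. By equivariance, the hypothesis also holds with $L_0\Pi$ in place of $L_0$. So $V=L_0\Pi-L_0$ is a period of $F$. The function $t\mapsto F(L+tV)$ is periodic and definable, hence constant by (F2). Lemma 3 with $U=\mathbb RV$ gives $V=0$. Thus all columns of $L_0$ are equal, and so $L_0=0$.

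Fix $k\in\mathcal K$. Since $ML(\xi)=L(M\xi)$, we have $f_k(M\xi)=f_k(\xi)$. Write $\xi=c\mathbf 1+\eta$ with $\eta\in H_m$, and let a bar denote the mean over $i$. Expanding (6) in $\eta$ gives, near $\xi=0$,
$$f_k=c+\frac{\chi''}{2\chi'}(c-f_{k-1})\,\overline{\eta^2}+\frac{\chi'''}{6\chi'}(c-f_{k-1})\,\overline{\eta^3}+O(\|\eta\|^4),$$
where the two quotients are evaluated at $c-f_{k-1}$. The same expansion one step earlier, or $f_0=0$, shows that $f_{k-1}=O(|c|+\|\eta\|^2)$. With $p=\chi(0)=1/n$, we obtain
$$f_k=c+\frac{1-2p}2\,\overline{\eta^2}+\frac{1-6p+6p^2}6\,\overline{\eta^3}+O(|c|\|\eta\|^2+\|\eta\|^4).$$
The quadratic coefficient is nonzero because $n\ge3$. The cubic coefficient is nonzero because $1-6p+6p^2$ has irrational roots.

Comparing terms of degree one and two shows that $M$ preserves the mean and the variance of $\xi$. So $M$ is orthogonal, fixes $\mathbf 1$ and preserves $H_m$. Comparing terms of degree three on $H_m$ shows that $M$ preserves $\sum_i\eta_i^3$. Hence it preserves
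$$\sum_i\xi_i^3=mc^3+3c\sum_i\eta_i^2+\sum_i\eta_i^3.$$
The maximizers of $\sum_i\xi_i^3$ on the unit sphere are $e_1,\dots,e_m$, so $M$ permutes them. ∎

### B.2 Lemmas used for Theorem 2

**Lemma 6.** *Let $\theta_1,\dots,\theta_p\in(0,1)$ be multiplicatively independent, and let $c_1,\dots,c_p$ be nonzero. If $\varphi$ is analytic near $0$ and $\varphi(c_1\theta_1^k,\dots,c_p\theta_p^k)=0$ for infinitely many positive integers $k$, then $\varphi=0$ near $0$.*

*Proof.* For large $k$, the value is the absolutely convergent series $\sum_\gamma\varphi_\gamma c^\gamma(\theta^\gamma)^k$. The numbers $\theta^\gamma$ are distinct and accumulate only at $0$. If some coefficient is nonzero, choose $\gamma$ with $\varphi_\gamma\ne0$ and $\theta^\gamma$ largest. By dominated convergence, the series divided by $(\theta^\gamma)^k$ tends to $\varphi_\gamma c^\gamma\ne0$. This contradicts the hypothesis. ∎

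**Lemma 7.** *The derivative $DS(v^*)$ is diagonalizable with eigenvalues in $[0,1)$. They are positive if the vectors $a(x)$, $x\in\operatorname{supp}\alpha$, span $\mathbb R^n$. If $\operatorname{supp}\alpha$ has at least $n$ points, then for Lebesgue-almost every $y$ the eigenvalues are positive and multiplicatively independent.*

*Proof.* To argue by induction we allow target weights $\beta_j>0$ with sum one, so that $S(v)_j\propto\beta_j/w_j(v)$. With $q$ as in Appendix A.2, the fixed point satisfies $\alpha(q_j)=\beta_j$. In the coordinates $h=\log v$, the derivative is the matrix $(\alpha(q_jq_l)/\beta_j)_{j,l}$ acting modulo constants. This matrix is stochastic with positive entries, and it is similar to the Gram matrix of the functions $q_j/\sqrt{\beta_j}$. The first two claims follow.

Choose distinct $x_1,\dots,x_n\in\operatorname{supp}\alpha$. The determinant $\det[a_j(x_i)]$ is analytic in $y$. It is nonzero at $y_j=x_j$, because the Gaussian kernel is strictly positive definite. So the eigenvalues are positive for almost every $y$.

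We prove independence by induction on $n$. The case $n=1$ is empty. For nonzero $\gamma\in\mathbb Z^N$, with positive and negative parts $\gamma^\pm$, put
$$J_\gamma(y)=\prod_{\pi\in S_N}\Big(\prod_i\theta_{\pi(i)}^{\gamma_i^+}-\prod_i\theta_{\pi(i)}^{\gamma_i^-}\Big).$$
This is a symmetric polynomial in the eigenvalues, hence analytic in $y$. It suffices to find one $y$ at which it is nonzero.

Take $y_n=y_{n-1}$, and choose $y_1,\dots,y_{n-1}$ so that the lemma holds for the problem in which these two points are merged. The nonzero spectrum of the Gram matrix is that of the kernel $\sum_jq_j(x)q_j(x')/\beta_j$ on $L^2(\alpha)$, which merging does not change. So the eigenvalues are those of the merged problem together with one zero.

Consider a factor of $J_\gamma$. If the zero eigenvalue has a nonzero exponent, exactly one of the two monomials vanishes. Otherwise the factor is nonzero by the induction hypothesis. Hence $J_\gamma(y)\ne0$. ∎
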